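\documentclass[10pt,aps,pra,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\WY}{\operatorname{WY}}
\newcommand{\KM}{\operatorname{KM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A Short Proof of the Information Matrix Formulas\\ for Evolved Quantum Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the nine formulas of Minervini, Patel, and Wilde for the Fisher--Bures, Wigner--Yanase, and Kubo--Mori information matrices of evolved quantum Boltzmann machines. The proof starts from the definition of these matrices as Hessians of divergences and uses no eigenbasis expansion or Fourier transform. We differentiate the logarithm of the state, and a single identity, obtained from one residue, converts the result into the derivatives of the state and of its square root. Each of the nine formulas then takes one line. The gradient formulas for the ansatz and the factor-of-two comparison between the Fisher--Bures and Wigner--Yanase matrices are recovered as well.
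\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Motivation}

The information matrices of a family of quantum states measure how quickly its members become distinguishable as the parameters change. They determine the steps of natural gradient descent and limit the precision of parameter estimation. To use them on a quantum computer, one needs to express their elements as expectation values.

Patel and Wilde found such expressions for the Fisher--Bures and Kubo--Mori matrices of parameterized thermal states~\cite{PW}. Minervini, Patel, and Wilde~\cite{MPW} then introduced evolved quantum Boltzmann machines, in which a parameterized unitary acts on a parameterized thermal state. They computed the thermal, unitary, and mixed blocks of three information matrices for this ansatz. Their proof consists of nine separate calculations, about thirteen pages in all. Six are double sums over an eigenbasis, and three pass through canonical purifications. These calculations rest on an evaluation of the Hessians of the underlying divergences, and on a derivative formula and a Fourier transform quoted from~\cite{PKPW}.

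Wilde later obtained the thermal and unitary blocks as special cases of formulas for the $\alpha$-$z$ information matrices~\cite[Theorems~32 and~35]{Wilde}, with the Wigner--Yanase blocks in a different form. That approach is more general in the choice of divergence. It starts from a spectral formula for the Hessian, derived by divided differences, and the two theorems do not concern the mixed block. Related treatments of thermal states use linear response theory~\cite{SU} or superoperator calculus~\cite{Abiuso}.

\subsection{Main results}

We work on a finite-dimensional Hilbert space. For arbitrary Hermitian operators $G_1,\ldots,G_J$ and $H_1,\ldots,H_K$, and for $\theta\in\mathbb{R}^J$ and $\phi\in\mathbb{R}^K$, the evolved quantum Boltzmann machine of~\cite{MPW} is the state $\omega(\theta,\phi)$ given by
\begin{gather}
G(\theta)\coloneqq\sum_j\theta_jG_j,\qquad
H(\phi)\coloneqq\sum_k\phi_kH_k,\qquad
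Z(\theta)\coloneqq\Tr[e^{-G(\theta)}],\\
\rho(\theta)\coloneqq\frac{e^{-G(\theta)}}{Z(\theta)},\qquad
\omega(\theta,\phi)\coloneqq e^{-iH(\phi)}\rho(\theta)e^{iH(\phi)}.
\label{eq:ansatz}
\end{gather}
Its information matrices are expressed through the maps
\begin{equation}
\Phi_\theta(X)\coloneqq\int_{\mathbb{R}}dt\,p(t)\,e^{-iG(\theta)t}Xe^{iG(\theta)t},\qquad
\Psi_\phi(X)\coloneqq\int_0^1dt\,e^{iH(\phi)t}Xe^{-iH(\phi)t},
\end{equation}
where $p(t)\coloneqq\frac{2}{\pi}\ln\left|\coth(\pi t/2)\right|$.

Our contribution is a simpler proof of all nine formulas of~\cite{MPW}, listed in Table~\ref{tab:main}, with no added assumptions (Theorem~\ref{thm:main}). The idea is to differentiate $\ln\omega$ first. In a suitable frame, changing $\theta_j$ perturbs the Hamiltonian by $G_j$, and changing $\phi_k$ perturbs it by $i[G(\theta),\Psi_\phi(H_k)]$. One formula for the derivative of an exponential therefore covers both kinds of parameter, and it gives the symmetric logarithmic derivatives directly. The six Fisher--Bures and Kubo--Mori formulas become gradients of expectation values, and the three Wigner--Yanase formulas become three choices of sign in one product.

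The proof is self-contained. Apart from calculus and linear algebra, it uses the residue theorem for one simple pole, and the smoothness of the square root and logarithm on positive-definite matrices. The two auxiliary statements, Lemma~\ref{lem:exp} and Proposition~\ref{prop:trace}, are known. We credit them where they appear and prove both in full.

\begin{table}[t]
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|l|c|c|}
\hline\hline
Quantity & Formula & Theorem in~\cite{MPW} & Proof\\
\hline\hline
$I^{\FB}_{jk}(\theta)$ &
$\frac12\av{\{\Phi_\theta(G_j),\Phi_\theta(G_k)\}}-\av{G_j}\av{G_k}$ & 10 & \eqref{eq:FB1}\\ \hline
$I^{\FB}_{jk}(\phi)$ &
$\av{[\Phi_\theta(\Psi_\phi(H_j)),[G,\Psi_\phi(H_k)]]}$ & 11 & \eqref{eq:FB2}\\ \hline
$I^{\FB}_{jk}(\theta,\phi)$ &
$i\av{[\Phi_\theta(G_j),\Psi_\phi(H_k)]}$ & 12 & \eqref{eq:FB3}\\
\hline\hline
$I^{\WY}_{jk}(\theta)$ &
$\frac12\Tr[\Phi_{\theta/2}(G_j)\sqrt{\rho}\,\Phi_{\theta/2}(G_k)\sqrt{\rho}\,]$ & 14 & \eqref{eq:WY1}\\
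& $\quad+\frac14\av{\{\Phi_{\theta/2}(G_j),\Phi_{\theta/2}(G_k)\}}-\av{G_j}\av{G_k}$ & & \\ \hline
$I^{\WY}_{jk}(\phi)$ &
$4\av{\{\Psi_\phi(H_j),\Psi_\phi(H_k)\}}-8\Tr[\Psi_\phi(H_j)\sqrt{\rho}\,\Psi_\phi(H_k)\sqrt{\rho}\,]$ & 15 & \eqref{eq:WY2}\\ \hline
$I^{\WY}_{jk}(\theta,\phi)$ &
$i\av{[\Phi_{\theta/2}(G_j),\Psi_\phi(H_k)]}$ & 17 & \eqref{eq:WY3}\\
\hline\hline
$I^{\KM}_{jk}(\theta)$ &
$\frac12\av{\{G_j,\Phi_\theta(G_k)\}}-\av{G_j}\av{G_k}$ & 18 & \eqref{eq:KM1}\\ \hline
$I^{\KM}_{jk}(\phi)$ &
$\av{[\Psi_\phi(H_j),[G,\Psi_\phi(H_k)]]}$ & 19 & \eqref{eq:KM2}\\ \hline
$I^{\KM}_{jk}(\theta,\phi)$ &
$\frac i2\av{\{\Phi_\theta(G_j),[G,\Psi_\phi(H_k)]\}}$ & 20 & \eqref{eq:KM3}\\
\hline\hline
\end{tabular}
\caption{The formulas of~\cite{MPW}, with $G\equiv G(\theta)$, $\rho\equiv\rho(\theta)$, and $\av{X}\equiv\Tr[X\rho]$. The elements $I_{jk}(\theta)$, $I_{jk}(\phi)$, and $I_{jk}(\theta,\phi)$ belong to the parameter pairs $(\theta_j,\theta_k)$, $(\phi_j,\phi_k)$, and $(\theta_j,\phi_k)$, respectively. (Theorem~17 of~\cite{MPW} lists the $\phi$ index first.)}
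\label{tab:main}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:gradient} computes the first derivatives of the ansatz. Section~\ref{sec:info} defines the three information matrices and writes each as the trace of a product of first derivatives. Section~\ref{sec:main} combines the two to prove Table~\ref{tab:main}, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:exp} and~\ref{app:trace} prove the auxiliary statements.

\section{Gradient of the state and of its logarithm}
\label{sec:gradient}

Integrating the $u$-derivative of $e^{uA'}e^{(1-u)A}$ gives $e^{A'}-e^A=\int_0^1du\,e^{uA'}(A'-A)e^{(1-u)A}$. Hence every smooth matrix-valued function $A$ obeys Duhamel's formula and its trace,
\begin{equation}
\partial e^A=\int_0^1du\,e^{uA}(\partial A)e^{(1-u)A},\qquad
\partial\Tr[e^A]=\Tr[e^A\,\partial A],
\label{eq:duhamel}
\end{equation}
where $\partial$ denotes the derivative with respect to any real parameter.

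\begin{lemma}
\label{lem:exp}
The function $p$ is a probability density on $\mathbb{R}$. If $A$ is smooth and Hermitian, then
\begin{equation}
\partial e^A=\frac12\left\{\int_{\mathbb{R}}dt\,p(t)\,e^{itA}(\partial A)e^{-itA},\;e^A\right\}.
\label{eq:qbp}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

This is Hastings' quantum belief propagation identity~\cite{Hastings}. It is usually proved by expanding in an eigenbasis of $A$ and inverting the Fourier transform $\tanh(x/2)/(x/2)$~\cite{Anshu,Alhambra,PKPW}. We instead obtain $p$ as an average of Poisson kernels of a strip. The use of these kernels for expressions such as $e^{uA}Xe^{(1-u)A}$ comes from the work of Kosaki and of Hiai and Kosaki on operator means~\cite{Kosaki,HK}.

Now fix a point $(\theta,\phi)$. Writing multiples of the identity as scalars, we set
\begin{equation}
G\equiv G(\theta),\qquad \rho\equiv\rho(\theta),\qquad \av{X}\equiv\Tr[X\rho],\qquad
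\bar X\coloneqq X-\av{X},\qquad B_k\coloneqq\Psi_\phi(H_k).
\end{equation}
We undo the evolution $U\coloneqq e^{-iH(\phi)}$ at this point by defining
\begin{equation}
\sigma(\theta',\phi')\coloneqq U^\dagger\omega(\theta',\phi')U=V\rho(\theta')V^\dagger,
\qquad V\coloneqq e^{iH(\phi)}e^{-iH(\phi')}.
\label{eq:frame}
\end{equation}
All derivatives of this family are taken in the primed variables at $(\theta',\phi')=(\theta,\phi)$, where $V=1$ and $\sigma=\rho$.

\begin{theorem}
\label{thm:gradient}
For $s>0$, the family in~\eqref{eq:frame} satisfies
\begin{gather}
\partial_{\theta_j}\ln\sigma=-\bar G_j,\qquad
\partial_{\phi_k}\ln\sigma=-i[G,B_k],
\label{eq:log}\\
\partial_{\phi_k}\sigma^s=-i[B_k,\rho^s].
\label{eq:comm}
\end{gather}
Moreover, for a derivative $\partial$ with respect to a parameter of either kind,
\begin{equation}
\partial\sigma^s=\frac s2\left\{\Phi_{s\theta}(\partial\ln\sigma),\rho^s\right\}.
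\label{eq:anti}
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:duhamel}, $\partial_{\theta_j}\ln Z=-\av{G_j}$ and
\begin{equation}
\partial_{\phi_k}V=-i\int_0^1du\,e^{i(1-u)H(\phi)}H_ke^{-i(1-u)H(\phi)}=-iB_k.
\end{equation}
The product rule, applied to $\ln\sigma=-VG(\theta')V^\dagger-\ln Z(\theta')$ and $\sigma^s=V\rho(\theta')^sV^\dagger$, now gives~\eqref{eq:log} and~\eqref{eq:comm}. Equation~\eqref{eq:anti} is Lemma~\ref{lem:exp} for $A=s\ln\sigma$, which equals $-G(s\theta)-s\ln Z(\theta)$ at the chosen point.
\end{proof}

Set $s=1$, conjugate by $U$, and note that $UB_kU^\dagger=\int_0^1dt\,e^{-iH(\phi)t}H_ke^{iH(\phi)t}=\Psi^\dagger_\phi(H_k)$. This recovers the gradient formulas of~\cite[Theorem~1]{MPW}:
\begin{equation}
\partial_{\theta_j}\omega=-\frac12\left\{U\Phi_\theta(G_j)U^\dagger,\omega\right\}+\av{G_j}\omega,
\qquad
\partial_{\phi_k}\omega=i[\omega,\Psi_\phi^\dagger(H_k)].
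\end{equation}

\section{Definitions and properties of the information matrices}
\label{sec:info}

In this section, $\sigma(\gamma)$ is an arbitrary smooth family of positive-definite states, and $\partial_a\equiv\partial/\partial\gamma_a$. The Uhlmann fidelity, Holevo fidelity, and relative entropy are
\begin{equation}
F(\sigma,\tau)\coloneqq\Big(\Tr\sqrt{\sigma^{1/2}\tau\sigma^{1/2}}\Big)^2,\qquad
F_H(\sigma,\tau)\coloneqq\big(\Tr[\sqrt\sigma\sqrt\tau\,]\big)^2,\qquad
D(\sigma\Vert\tau)\coloneqq\Tr[\sigma(\ln\sigma-\ln\tau)].
\end{equation}
We use the same definitions and normalizations as~\cite{MPW}.

\begin{definition}
\label{def:info}
Let $\sigma\equiv\sigma(\gamma)$ and $\tau\equiv\sigma(\gamma+\varepsilon)$. The Fisher--Bures, Wigner--Yanase, and Kubo--Mori information matrices $I^{\FB}$, $I^{\WY}$, and $I^{\KM}$ are the Hessians in $\varepsilon$, at $\varepsilon=0$, of $-2\ln F(\sigma,\tau)$, $-2\ln F_H(\sigma,\tau)$, and $D(\sigma\Vert\tau)$, respectively.
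\end{definition}

The symmetric logarithmic derivative $L_a$ is the Hermitian solution of $\partial_a\sigma=\frac12\{L_a,\sigma\}$. It exists and is unique because the map $Y\mapsto\{Y,\sigma\}$ on Hermitian operators is injective: $\Tr[Y\{Y,\sigma\}]=2\Tr[\sigma Y^2]>0$ for $Y\neq0$.

\begin{proposition}
\label{prop:trace}
The matrices of Definition~\ref{def:info} have the elements
\begin{equation}
I^{\FB}_{ab}=\Tr[L_a\,\partial_b\sigma],\qquad
I^{\WY}_{ab}=4\Tr[(\partial_a\sqrt\sigma)(\partial_b\sqrt\sigma)],\qquad
I^{\KM}_{ab}=\Tr[(\partial_a\ln\sigma)\,\partial_b\sigma].
\label{eq:trace}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

These expressions go back to~\cite{Hubner,GI,PT}. They also give~\cite[Corollary~8]{MPW}, which is not needed for Table~\ref{tab:main}. We include it with the standard argument by comparison of scalar means; see~\cite{Luo,GII}.

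\begin{corollary}
In the Loewner order, $I^{\FB}\le I^{\WY}\le2I^{\FB}$.
\end{corollary}

\begin{proof}
For a real vector $v$, let $X\coloneqq\sum_av_a\partial_a\sigma$. Solving $\partial_a\sigma=\frac12\{L_a,\sigma\}=\{\partial_a\sqrt\sigma,\sqrt\sigma\}$ in an eigenbasis of $\sigma$, with eigenvalues $\lambda_m$, gives
\begin{equation}
v^TI^{\FB}v=\sum_{m,n}\frac{2|X_{mn}|^2}{\lambda_m+\lambda_n},\qquad
v^TI^{\WY}v=\sum_{m,n}\frac{4|X_{mn}|^2}{(\sqrt{\lambda_m}+\sqrt{\lambda_n})^2}.
\end{equation}
The claim follows from $x+y\le(\sqrt x+\sqrt y)^2\le2(x+y)$.
\end{proof}

\section{Information matrices of evolved quantum Boltzmann machines}
\label{sec:main}

\begin{theorem}[Minervini, Patel, and Wilde]
\label{thm:main}
At every $(\theta,\phi)\in\mathbb{R}^J\times\mathbb{R}^K$, the Fisher--Bures, Wigner--Yanase, and Kubo--Mori information matrices of the family in~\eqref{eq:ansatz} have the elements listed in Table~\ref{tab:main}.
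\end{theorem}

The proof occupies the rest of this section.

\subsection{General considerations}

The three divergences are unitarily invariant, so we may replace $\omega$ by the family $\sigma$ in~\eqref{eq:frame}. The map $\Phi_{s\theta}$ fixes scalars and commutes with $[G,\cdot\,]$. Since $G$ commutes with $\rho$, we also have $\av{\Phi_{s\theta}(X)}=\av{X}$ and $\av{[G,X]}=0$ for every $X$. We abbreviate
\begin{equation}
P_j\coloneqq\Phi_\theta(\bar G_j)=\Phi_\theta(G_j)-\av{G_j},\qquad
Q_j\coloneqq\Phi_{\theta/2}(\bar G_j)=\Phi_{\theta/2}(G_j)-\av{G_j},\qquad
R\coloneqq\sqrt\rho.
\end{equation}

It suffices to prove the formulas with $G_j$, $\Phi_\theta(G_j)$, and $\Phi_{\theta/2}(G_j)$ replaced by their centered versions $\bar G_j$, $P_j$, and $Q_j$, and with the terms $-\av{G_j}\av{G_k}$ deleted. For the $\theta$ blocks, this is because
\begin{equation}
\tfrac12\av{\{\bar X,\bar Y\}}=\tfrac12\av{\{X,Y\}}-\av{X}\av{Y},\qquad
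\Tr[\bar XR\bar YR]=\Tr[XRYR]-\av{X}\av{Y}.
\end{equation}
In the mixed blocks, the subtracted scalar either sits inside a commutator or multiplies $\av{[G,B_k]}=0$.

Finally, Theorem~\ref{thm:gradient} with $s=1$ and cyclicity of the trace give the gradient of the expectation of any fixed operator $Y$:
\begin{equation}
\Tr[Y\,\partial_{\theta_k}\sigma]=-\tfrac12\av{\{Y,P_k\}},\qquad
\Tr[Y\,\partial_{\phi_k}\sigma]=i\av{[B_k,Y]}.
\label{eq:response}
\end{equation}

\subsection{Fisher--Bures information matrix}

Equation~\eqref{eq:anti} with $s=1$ says that $L_a=\Phi_\theta(\partial_a\ln\sigma)$. By~\eqref{eq:log}, therefore,
\begin{equation}
L_{\theta_j}=-P_j,\qquad L_{\phi_j}=-i[G,\Phi_\theta(B_j)].
\end{equation}
(The second expression also appears, for Gaussian states, in~\cite[Proposition~2]{MEW}.) By Proposition~\ref{prop:trace}, the matrix elements result from taking these operators as $Y$ in~\eqref{eq:response}:
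\begin{align}
I^{\FB}_{jk}(\theta)&=\Tr[L_{\theta_j}\,\partial_{\theta_k}\sigma]=\tfrac12\av{\{P_j,P_k\}},
\label{eq:FB1}\\
I^{\FB}_{jk}(\phi)&=\Tr[L_{\phi_j}\,\partial_{\phi_k}\sigma]=\av{[B_k,[G,\Phi_\theta(B_j)]]}=\av{[\Phi_\theta(B_j),[G,B_k]]},
\label{eq:FB2}\\
I^{\FB}_{jk}(\theta,\phi)&=\Tr[L_{\theta_j}\,\partial_{\phi_k}\sigma]=i\av{[P_j,B_k]}.
\label{eq:FB3}
\end{align}
The last step in~\eqref{eq:FB2} uses the Jacobi identity $[X,[G,Y]]-[Y,[G,X]]=[G,[X,Y]]$, whose right-hand side has expectation zero.

\subsection{Wigner--Yanase information matrix}

Theorem~\ref{thm:gradient} with $s=\frac12$ gives $\partial_{\theta_j}\sqrt\sigma=-\frac14\{Q_j,R\}$ and $\partial_{\phi_j}\sqrt\sigma=-i[B_j,R]$. For signs $\alpha,\beta\in\{1,-1\}$, expanding the product and using $R^2=\rho$ gives
\begin{equation}
\Tr[(XR+\alpha RX)(YR+\beta RY)]=(1+\alpha\beta)\Tr[XRYR]+\alpha\av{XY}+\beta\av{YX}.
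\end{equation}
By Proposition~\ref{prop:trace}, the choices $(\alpha,\beta)=(1,1)$, $(-1,-1)$, and $(1,-1)$ yield, in turn,
\begin{align}
I^{\WY}_{jk}(\theta)&=\tfrac14\Tr\big[\{Q_j,R\}\{Q_k,R\}\big]=\tfrac12\Tr[Q_jRQ_kR]+\tfrac14\av{\{Q_j,Q_k\}},
\label{eq:WY1}\\
I^{\WY}_{jk}(\phi)&=-4\Tr\big[[B_j,R][B_k,R]\big]=-8\Tr[B_jRB_kR]+4\av{\{B_j,B_k\}},
\label{eq:WY2}\\
I^{\WY}_{jk}(\theta,\phi)&=i\Tr\big[\{Q_j,R\}[B_k,R]\big]=i\av{[Q_j,B_k]}.
\label{eq:WY3}
\end{align}

\subsection{Kubo--Mori information matrix}

Here we take the operators in~\eqref{eq:log} as $Y$ in~\eqref{eq:response}. A Hessian is symmetric, so either index may carry the logarithm in~\eqref{eq:trace}. We obtain
\begin{align}
I^{\KM}_{jk}(\theta)&=\Tr[(\partial_{\theta_j}\ln\sigma)\,\partial_{\theta_k}\sigma]=\tfrac12\av{\{\bar G_j,P_k\}},
\label{eq:KM1}\\
I^{\KM}_{jk}(\phi)&=\Tr[(\partial_{\phi_k}\ln\sigma)\,\partial_{\phi_j}\sigma]=\av{[B_j,[G,B_k]]},
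\label{eq:KM2}\\
I^{\KM}_{jk}(\theta,\phi)&=\Tr[(\partial_{\phi_k}\ln\sigma)\,\partial_{\theta_j}\sigma]=\tfrac i2\av{\{P_j,[G,B_k]\}}.
\label{eq:KM3}
\end{align}
All nine formulas are now established, which proves Theorem~\ref{thm:main}.\ \rule{0.5em}{0.5em}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary and discussion}

We derived the information matrices of evolved quantum Boltzmann machines by substituting the derivatives of Theorem~\ref{thm:gradient} into the three traces of Proposition~\ref{prop:trace}. In a spectral calculation, one divides by a mean of two eigenvalues and must then recognize the resulting sum as an expectation value, separately for each block. That step does not arise here, because~\eqref{eq:anti} already writes the derivative of the state as an anticommutator with $\rho$, in the unitary directions as well as the thermal ones. The formulas are obtained in the form stated in~\cite{MPW}, so the estimation algorithms given there apply unchanged.

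\subsection{Future directions}

It would be useful to know whether a similarly short argument gives the $\alpha$-$z$ formulas of~\cite{Wilde} together with their mixed blocks. Another question is how far the argument extends to unbounded Hamiltonians, such as those of the bosonic states in~\cite{MEW}. There, both the boundedness used in Appendix~\ref{app:exp} and the smoothness used in Appendix~\ref{app:trace} would need justification.

\appendix

\section{Proof of Lemma~\ref{lem:exp}}
\label{app:exp}

Let $g$ be an entire scalar- or matrix-valued function that is bounded on the strip $0\le\operatorname{Re}z\le1$, and let $0<u<1$. In this strip, the function
\begin{equation}
z\mapsto\frac{\sin\pi u}{\cos\pi u-\cos\pi z}
\end{equation}
has a single pole, at $z=u$, which is simple with residue $1/\pi$. It decays exponentially as $|\operatorname{Im}z|\to\infty$. Multiply it by $g(z)$ and integrate up the line $\operatorname{Re}z=1$ and down the line $\operatorname{Re}z=0$. The residue theorem gives Poisson's formula for the strip:
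\begin{equation}
2g(u)=\int_{\mathbb{R}}dt\left[\frac{\sin\pi u}{\cosh\pi t-\cos\pi u}\,g(it)+\frac{\sin\pi u}{\cosh\pi t+\cos\pi u}\,g(1+it)\right].
\label{eq:poisson}
\end{equation}
Both kernels are positive, and for $t\neq0$,
\begin{equation}
\int_0^1du\,\frac{\sin\pi u}{\cosh\pi t\mp\cos\pi u}=\frac1\pi\ln\frac{\cosh\pi t+1}{\cosh\pi t-1}=p(t).
\end{equation}
Integrating~\eqref{eq:poisson} over $u$ with $g=1$ thus shows that $p$ is a probability density. Fubini's theorem then applies to every $g$ as above and gives
\begin{equation}
\int_0^1du\,g(u)=\frac12\int_{\mathbb{R}}dt\,p(t)\left[g(it)+g(1+it)\right].
\label{eq:average}
\end{equation}
Choose $g(z)=e^{zA}(\partial A)e^{(1-z)A}$, which is bounded on the strip because $e^{itA}$ is unitary. The left-hand side of~\eqref{eq:average} is $\partial e^A$ by~\eqref{eq:duhamel}, while $g(it)+g(1+it)=\{e^{itA}(\partial A)e^{-itA},e^A\}$. This proves~\eqref{eq:qbp}.

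\section{Proof of Proposition~\ref{prop:trace}}
\label{app:trace}

Keep $\sigma\equiv\sigma(\gamma)$ fixed and let $\tau\equiv\sigma(\gamma+\varepsilon)$. Derivatives of functions of $\tau$ are taken in $\varepsilon$.

\emph{Kubo--Mori.} The trace formula in~\eqref{eq:duhamel}, with $A=\ln\tau$, gives $\Tr[\tau\,\partial_a\ln\tau]=\partial_a\Tr[\tau]=0$. Hence
\begin{equation}
\partial_aD(\sigma\Vert\tau)=-\Tr[\sigma\,\partial_a\ln\tau]=\Tr[(\tau-\sigma)\,\partial_a\ln\tau].
\end{equation}
Applying $\partial_b$ at $\varepsilon=0$, where $\tau-\sigma$ vanishes, gives the formula for $I^{\KM}_{ab}$.

\emph{Wigner--Yanase and Fisher--Bures.} Suppose that $W$ depends smoothly on $\varepsilon$, that $WW^\dagger=\tau$, that $W=\sqrt\sigma$ at $\varepsilon=0$, and that $f\coloneqq\Tr[\sqrt\sigma\,W]$ is real. In the Hilbert--Schmidt norm, $\Vert W-\sqrt\sigma\Vert_2^2=2-2f$, and so
\begin{equation}
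-2\ln f^2=-4\ln\!\Big(1-\tfrac12\Vert W-\sqrt\sigma\Vert_2^2\Big)
=2\Big\Vert\sum_a\varepsilon_a\,\partial_aW\Big\Vert_2^2+O(\Vert\varepsilon\Vert^3),
\end{equation}
with $\partial_aW$ evaluated at $\varepsilon=0$. The Hessian of $-2\ln f^2$ at that point is therefore
\begin{equation}
4\operatorname{Re}\Tr[(\partial_aW)^\dagger\,\partial_bW].
\label{eq:gram}
\end{equation}
The choice $W=\sqrt\tau$ has $f^2=F_H(\sigma,\tau)$, and~\eqref{eq:gram} is then the formula for $I^{\WY}_{ab}$.

For the Uhlmann fidelity, we make the choice familiar from Bures geometry~\cite{Uhlmann,BJL}:
\begin{equation}
W=T\sqrt\sigma,\qquad T\coloneqq\sigma^{-1/2}\big(\sigma^{1/2}\tau\sigma^{1/2}\big)^{1/2}\sigma^{-1/2}.
\end{equation}
The operator $T$ is Hermitian, equals $1$ at $\varepsilon=0$, and satisfies $T\sigma T=\tau$ and $f=\Tr[\sigma T]=\sqrt{F(\sigma,\tau)}$. Differentiating $T\sigma T=\tau$ at $\varepsilon=0$ gives $\{\partial_aT,\sigma\}=\partial_a\sigma$, so that $\partial_aT=\frac12L_a$. Equation~\eqref{eq:gram} now reads
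\begin{equation}
I^{\FB}_{ab}=\operatorname{Re}\Tr[\sigma L_aL_b]=\tfrac12\Tr[L_a\{L_b,\sigma\}]=\Tr[L_a\,\partial_b\sigma],
\end{equation}
as claimed.

\end{document}
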